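\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Sp{{\mathbb S}}
\def\Av{{\mathbb A}}
\def\cF{{\mathcal F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\topic}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}\ }

\begin{document}

\title{Rigidity of the random dual for sample covariance errors --\\
centered extremal sets are essentially ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

The spectral norm error of a Gaussian sample covariance has an exact asymptotic formula in terms of Gaussian widths. Its random duality derivation \cite{Sto26} places a restricted singular value between Gordon's upper bound and a bilinear-quadratic lower bound, and argues that the two meet on slices of an ellipsoid. We determine how far this extends among \emph{centered} sets of unit vectors, that is, sets in which no spherical cap carries almost all of the width.

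For centered sets of width $w\to\infty$, and at least a constant times $w^2$ samples, three statements are equivalent: Gordon's bound is attained up to $o(w)$; the two bounds meet; the width is asymptotically attained by a point of the set that is nearly a \emph{linear} function of the Gaussian vector, as happens for an ellipsoid. This follows from two non-asymptotic, dimension-free inequalities, which bound the duality gap from below and from above by powers of an ellipsoidal defect. The same rigidity holds in Chevet's inequality for two centered sets of comparable width. The centering assumption cannot be dropped.

\vspace*{0.2in}\noindent{\bf Index Terms: Sample covariance error; Random duality theory (RDT); Gaussian width; Rigidity}.

\section{Introduction}

Let $\hat\Sigma$ be the sample covariance of $n$ independent $\mathcal N(0,\Sigma)$ vectors. The spectral norm of $\hat\Sigma-\Sigma$ is now known together with its leading constant. In many applications only certain directions matter, and one would like a formula of the same kind for the error along those directions.

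The approach of Stojnic \cite{Sto26} offers a candidate. It cuts the image of the unit sphere under $\Sigma^{1/2}$ into slices of constant norm. On each slice the error is bounded from above through a Gaussian width, called the random dual, and from below through the maximum of a Gaussian quadratic form. Both bounds remain valid for any set of directions, and \cite{Sto26} proposes the method for structured versions of the problem. What has to be decided is whether the bounds still meet. We show that, in a large class of sets, they meet only when the set behaves like an ellipsoid.

\subsection{Relevant prior work}

\topic{Precise errors:} The order of $\E\|\hat\Sigma-\Sigma\|_{\rm op}$ was found in \cite{KL17}. Han \cite{Han22} obtained the width formula for every $\Sigma$, with relative error of order $r(\Sigma)^{-1/2}$, where $r(\Sigma)$ is the effective rank. A free probability treatment is in \cite{BCSH24}. The bilinear-quadratic mechanism of \cite{Sto26} was applied to other spectral problems in \cite{Sto26b}. A related comparison of multi-species and single-species spin glasses is in \cite{BS25}.

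\topic{Tightness of the width bound:} The upper bound goes back to Chevet and Gordon \cite{Che78,Gor85}; see \cite{AL14} for its conic form. It is attained on the nonnegative orthant \cite{MR16}. For spherical mixed $p$-spin models, the analogous question is settled by a zero-temperature replica symmetry condition \cite{CS17}. In the other direction, an exponential (``lifted'') comparison improves the bound for sparse vectors \cite{Sto13}, multipartite spin models \cite{Sto25} and submatrices \cite{Sto26c}. These works compute with a given set. We are not aware of an earlier result that deduces the shape of a set from near equality.

\topic{Tools:} We use the F\"ollmer process \cite{Leh13}, which was applied to stability problems in \cite{ELS20}. We also use the idea of splitting a measure by a noisy Gaussian observation \cite{Eld20,EM22}. The factor two gained from centering in Theorem \ref{thm:conc} is analogous to the one in the symmetrized transport inequality \cite{Fat18}. Our converse uses Bolthausen's conditioning \cite{Bol14} with orthogonal increments, as in \cite{Sub21,Mon19}.

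\subsection{Our contributions}

For a set $T$ of unit vectors with width $w$, we define an ellipsoidal defect $\ell(T)$ and a bias $b_T(\lambda)$ (Section \ref{sec:prelim}). The defect is small when the width is nearly attained by a nearly linear function of the Gaussian vector. The bias measures how much width a translation of that vector can gain.

\begin{itemize}
\item \emph{Lower bound on the gap.} If the biases of $T$ and $U$ at scale $\lambda$ are at most $c_0\ell(T)^2$, then Chevet's bound for $(T,U)$ overestimates by at least $c_0\lambda\,\ell(T)^{10}\min(w(T),w(U))$ (Theorem \ref{thm:gap}). The constant $c_0$ is absolute, and no symmetry or convexity is assumed.
\item \emph{Converse.} For every $T$, the quadratic maximum is within $O(\ell(T)^{1/10}w)$ of the width (Theorem \ref{thm:conv}).
\item \emph{Rigidity.} For centered sets with $w\to\infty$ and $n\ge\alpha w^2$, the formula of \cite{Sto26} for a slice is exact if and only if $\ell(T)\to0$ (Theorem \ref{thm:main}).
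\item \emph{Consequences.} The formula fails for every sign-symmetric set with coordinates $O(d^{-1/2})$ when $n$ is at least of order $d$. Its analogue for tensors of order at least three has a gap on all sets of small bias (Section \ref{sec:use}).
\end{itemize}

Near equality forces the upper tail of the random dual to be as heavy as that of a Gaussian variable of variance $1/2$. We prove that small bias allows nothing heavier, and then analyze the case of equality. The main obstacle is that a union of many ellipsoids is also extremal, and its maximizer is far from linear. We isolate one ellipsoid by observing the Gaussian vector and its maximizer through two independent noises. The two-replica argument of \cite{Sto26} is not used.

\section{Structured sample covariance error -- mathematical preliminaries}
\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\lesssim$ for inequality up to an absolute constant. The vector $g$ and the matrices $A\in\R^{n\times d}$, $G\in\R^{d\times d}$ have independent standard normal entries.

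In distribution, $\hat\Sigma=\Sigma^{1/2}A^TA\Sigma^{1/2}/n$. Consider a compact set of directions $x$ with a common value $|\Sigma^{1/2}x|=c>0$, and let $T$ be its image under $\Sigma^{1/2}/c$. The largest value of $x^T(\hat\Sigma-\Sigma)x$ on this slice is
\[
c^2\Big(\frac1n\max_{x\in T}|Ax|^2-1\Big).
\]
All our results concern one such slice. Throughout, $T\subset\Sp^{d-1}$ and $U\subset\Sp^{n-1}$ are compact sets of unit vectors with at least two points. Put $h_T(z)=\max_{x\in T}\ip zx$ and
\[
w(T)=\E h_T(g),\qquad q(T)=\frac1{\sqrt2}\E\max_{x\in T}x^TGx,\qquad
\Xi(T,U)=\E\max_{x\in T,\,y\in U}y^TAx .
\]
Up to normalization, $\Xi(T,\Sp^{n-1})$, $w(T)$ and $q(T)$ are the expectations of $\xi(c)$, $L(c)$ and $B(c)$ in \cite{Sto26}. We abbreviate $w=w(T)$ and $h=h_T$. Recall that a $1$-Lipschitz function of a standard Gaussian vector has variance at most one.

\topic{Centered sets:} For a unit vector $e$, let $T_{e,\beta}=\{x\in T:\ip xe\ge\beta\}$. A sequence $T_k$, in arbitrary dimensions, is \emph{centered} if
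\[
\limsup_{k\to\infty}\ \sup_{|e|=1}\frac{w((T_k)_{e,\beta})}{w(T_k)}<1\qquad\text{for every }\beta>0,
\]
where empty caps have width zero. For a single set and $\lambda\in(0,1]$, define the \emph{bias}
\[
b_T(\lambda)=\max_{|e|=1}\frac{\E h(g+\lambda we)-w}{\lambda w}.
\]
By convexity, $b_T$ is nonnegative and nondecreasing, and
\begin{equation}\label{eq:bias}
\E h(g+v)\le w+b_T(\lambda)|v|\qquad\text{whenever }|v|\le\lambda w .
\end{equation}

\begin{lemma}\label{lem:caps}
(a) A sequence with $w(T_k)\to\infty$ is centered if and only if $\lim_{\lambda\to0}\limsup_kb_{T_k}(\lambda)=0$.
(b) For the whole sphere, $b_{\Sp^{n-1}}(\lambda)\le\lambda/2$.
\end{lemma}

\begin{proof}
(a) Restricting the maximum to a nonempty cap gives $b_T(\lambda)\ge\beta-(1-w(T_{e,\beta})/w)/\lambda$. This proves the ``if'' part.

Conversely, suppose that $b_T(\lambda)\ge2\beta$, attained at $e$, and that $\beta\lambda w>1$. The maximum of two variables of variance at most one has mean at most one more than the larger of their means. Hence on one of the sets $T_{e,\beta}$ and $T\setminus T_{e,\beta}$, the maximum of $\ip{g+\lambda we}x$ has mean at least $w+2\beta\lambda w-1$. On the second set this mean is at most $w+\beta\lambda w$, which is smaller. So it is the first set, and $w(T_{e,\beta})\ge(1-\lambda)w$. For a centered sequence this is impossible when $\lambda$ is small and $k$ is large.

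(b) The variable $|g+v|^2$ has the law $\chi^2_{n+2P}$, where $P$ is Poisson with mean $|v|^2/2$. We have $\E\chi_{j+2}-\E\chi_j=\E\chi_j/j$, and this quantity decreases when $j$ is replaced by $j+2$. Thus $\E|g+v|\le w(1+|v|^2/(2n))$. Now use $w^2\le n$.
\end{proof}

\topic{Ellipsoidal defect:} A \emph{selector} is a pair $(X,g)$ of random vectors with $g$ standard normal and $X\in T$. Its regression matrix $M=\E Xg^T$ satisfies
\[
\E|X-Mg|^2=1-\|M\|^2,\qquad \tr M=\E\ip Xg\le w .
\]
The \emph{defect} of the selector is the sum of two nonnegative terms, its nonlinearity and its relative loss of width. We set
\[
\ell(T)=\inf_{(X,g)}\Big\{\big(1-\|M\|^2\big)+\Big(1-\frac{\tr M}{w}\Big)\Big\}.
\]
A constant selector shows that $\ell(T)\le2$. Write $M=PO$ with $P\succeq0$ and $O$ orthogonal. The selector $(X,Og)$ has regression matrix $P$ and no larger defect. So one may take $M\succeq0$, and the singular values of any regression matrix sum to at most $w$.

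\begin{lemma}\label{lem:reg}
If a selector has defect at most $\ell$, then $\|MM^T\|\le5\sqrt\ell$. If also $\ell\le1/2$, then $200\,\ell w^2\ge1$. In particular $\ell(T)>0$.
\end{lemma}

\begin{proof}
Let $\rho=\|MM^T\|$ and $Q=|Mg|^2$, which has variance $2\rho^2$. Since $|X|=1$, we have $\E(|Mg|-1)^2\le\ell$. H\"older's inequality, the bound $\E Q^2\le3$ and hypercontractivity give
\[
2\rho^2=\E(|Mg|-1)(|Mg|+1)(Q-\E Q)\le\sqrt\ell\,(1+3^{1/4})\,3\sqrt2\,\rho .
\]
Hence $\rho\le5\sqrt\ell$. H\"older's inequality for the singular values gives $\|M\|^6\le w^2\rho^2$, and $\|M\|^2\ge1/2$ when $\ell\le1/2$.
\end{proof}

\begin{remark}\label{rem:ell}
Take $M\succeq0$ and let $\mathcal E$ be the image of the unit ball under $(\tr M)^{1/2}M^{1/2}$. The maximum of $\ip gx$ over the ellipsoid $\mathcal E$ equals $(\tr M\cdot g^TMg)^{1/2}$, and it is attained at $(\tr M/g^TMg)^{1/2}Mg$. Here $g^TMg$ has mean $\tr M$ and variance at most $2$. So if the defect tends to zero, then $\mathcal E$ has width $(1+o(1))w(T)$, and its maximizer is within $o(1)$ of $T$ in probability. In other words, $T$ nearly contains the part of an ellipsoid that $g$ selects, and the rest of $T$ adds no width. This is what we mean by ``essentially an ellipsoid''.
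\end{remark}

\section{Characterizing the duality gap via RDT}

We study the gap $\Delta(T,U)=w(T)+w(U)-\Xi(T,U)$. We first record the random duals, then analyze the lifted one, and finally bound $\Delta$ from both sides.

\subsection{Determining the random duals}

For $m>0$, the lifted random dual is $\Lambda_T(m)=m^{-1}\log\E e^{mh_T(g)}$. The next theorem is known \cite{Che78,Gor85,Sto13,Sto26}. Its first inequality is the bilinear-quadratic mechanism.

\begin{theorem}\label{thm:duals}
For all $T$, $U$ and $m>0$,
\begin{equation}\label{eq:sand}
q(T)+q(U)\le\Xi(T,U)\le w(T)+w(U),
\end{equation}
\begin{equation}\label{eq:lift}
\Xi(T,U)+\frac m2\le\Lambda_T(m)+\Lambda_U(m).
\end{equation}
\end{theorem}

\begin{proof}
Slepian's lemma \cite{Sle62} says that, among centered Gaussian processes with equal variances, larger covariances give a stochastically smaller maximum. Let $R=\ip x{x'}$ and $R'=\ip y{y'}$. The first inequality follows from $RR'\le(R^2+R'^2)/2$. Next, $RR'+1\ge R+R'$. So, with an independent standard normal $\zeta$, the variable $\zeta+\max y^TAx$ is stochastically smaller than $h_T(g)+h_U(g')$, where $g,g'$ are independent. Taking means gives the second inequality. Taking exponential moments and applying Jensen's inequality gives (\ref{eq:lift}).
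\end{proof}

For the sphere, the lower tail of the top GOE eigenvalue \cite{LR10} gives
\begin{equation}\label{eq:goe}
\sqrt n-O(1)\le q(\Sp^{n-1})\le w(\Sp^{n-1})\le\sqrt n .
\end{equation}
We also use $w(\Sp^{n-1})\ge\sqrt{2n/\pi}$.

\subsection{Handling the lifted random dual}

Gaussian concentration gives $\Lambda_T(m)\le w+m/2$. The following theorem halves the correction for sets of small bias, and identifies the sets that come close to the new bound.

\begin{theorem}\label{thm:conc}
There is an absolute constant $C_0\ge1$ with the following property. Let $\varepsilon,\lambda\in(0,1]$, and assume that $b_T(\lambda)^2\le\varepsilon$ and $0<m\le\varepsilon^{3/2}\lambda w$. Then:
\begin{enumerate}
\item[(a)] $\Lambda_T(m)\le w+m(\frac14+3\varepsilon)$.
\item[(b)] If $\Lambda_T(m)\ge w+m(\frac14-4\varepsilon)$, then $\ell(T)\le C_0\varepsilon^{1/4}$.
\end{enumerate}
\end{theorem}

\subsubsection{Two-parameter localization}

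Let $(Z_t)_{0\le t\le1}$ have a law whose density with respect to Wiener measure is proportional to $e^{mh(Z_1)}$. Almost surely, $X=\nabla h(Z_1)$ exists, lies in $T$, and satisfies $h(Z_1)=\ip X{Z_1}$. Let $Y_\tau=\tau X+W_\tau$, where $W$ is an independent Brownian motion. Let $\cF_{t,\tau}$ be generated by $(Z_s)_{s\le t}$ and $(Y_\sigma)_{\sigma\le\tau}$.

For $t<1$, Bayes' rule shows that the conditional law of $Z_1$ given $\cF_{t,\tau}$ is $\mathcal N(Z_t,(1-t)I)$ reweighted by $\exp(mh+\ip{Y_\tau}{\nabla h})$. Consider the smooth function
\[
F(t,z,y)=\log\E\exp\big\{mh(z+\sqrt{1-t}\,g)+\ip y{\nabla h(z+\sqrt{1-t}\,g)}\big\}.
\]
Its derivatives at $(t,Z_t,Y_\tau)$ are the following conditional moments given $\cF_{t,\tau}$:
\begin{gather*}
u=\nabla_yF=\E[X\,|\,\cF_{t,\tau}],\qquad v=\nabla_zF=\frac{\E[Z_1-Z_t\,|\,\cF_{t,\tau}]}{1-t},\\
V=\nabla^2_{yy}F=\Cov(X),\qquad H=\nabla^2_{yz}F=\frac{\Cov(X,Z_1)}{1-t},\qquad
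\Gamma=\nabla^2_{zz}F=\frac{\Cov(Z_1)}{(1-t)^2}-\frac I{1-t}.
\end{gather*}
We add the indices $(t,\tau)$ when needed.

For fixed $\tau$, Girsanov's theorem shows that $B^\tau_t=Z_t-\int_0^tv_{s,\tau}ds$ is a Brownian motion for the filtration $(\cF_{t,\tau})_t$. For fixed $t$, the innovation theorem shows that $W^t_\tau=Y_\tau-\int_0^\tau u_{t,\sigma}d\sigma$ is a Brownian motion for $(\cF_{t,\tau})_\tau$. Both $u$ and $v$ are square integrable martingales in each parameter. For $v$ as a function of $t$, this holds because $Z$ is a Brownian bridge given $Z_1$ and $Y$. It\^o's formula therefore gives
\[
d_tu=H\,dB^\tau,\qquad d_tv=\Gamma\,dB^\tau,\qquad d_\tau u=V\,dW^t,\qquad d_\tau v=H^TdW^t .
\]
Put $N(t,\tau)=\E|u_{t,\tau}|^2\le1$ and $J(t,\tau)=\E|v_{t,\tau}|^2$. By It\^o's isometry, in integrated form,
\begin{equation}\label{eq:der}
\partial_tN=\partial_\tau J=\E\|H\|^2,\qquad\partial_\tau N=\E\|V\|^2,\qquad\partial_tJ=\E\|\Gamma\|^2 .
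\end{equation}
At $y=0$ we have $\nabla_zF=m\nabla_yF$, so $v_{t,0}=mu_{t,0}$ and $J(t,0)\le m^2$. Set $p=\int_0^1N(t,0)dt$.

\begin{lemma}\label{lem:loc}
For all $\tau\ge0$ and $\lambda\in(0,1]$,
\begin{gather}
\Lambda_T(m)\le w+\frac m2p,\label{eq:l1}\\
\E\ip X{B_1^\tau}\ge w-\sqrt{m^2+\tau},\label{eq:l2}\\
N(0,\tau)\le b_T(\lambda)^2+\frac{2\sqrt{m^2+\tau}}{\lambda w},\label{eq:l3}\\
\int_0^1(1-t)J(t,\tau)dt\ge\tau\big(p-N(0,\tau)\big),\label{eq:l4}\\
\frac12\int_0^1t(1-t)\E\|\Gamma_{t,\tau}\|^2dt+\int_0^1\!\!\int_0^\tau(\tau-\sigma)\E\|V_{t,\sigma}\|^2d\sigma\,dt
\le\frac{m^2}2+\tau\Big(\frac12-p+N(0,\tau)\Big).\label{eq:l5}
\end{gather}
\end{lemma}

\begin{proof}
We have $\partial_tF+\frac12\tr\nabla^2_{zz}F+\frac12|\nabla_zF|^2=0$ and $F(0,0,0)=m\Lambda_T(m)$. It\^o's formula for $F(t,Z_t,0)$ gives $\E h(Z_1)=\Lambda_T(m)+mp/2$. In particular $\E h(Z_1)\ge w$, by Jensen's inequality. On the other hand,
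\[
\E h(Z_1)=\E\ip X{B^0_1}+m\int_0^1\E\ip X{u_{t,0}}dt\le w+mp .
\]
This proves (\ref{eq:l1}).

Integrating the first relation in (\ref{eq:der}) over a rectangle gives
\begin{equation}\label{eq:rect}
\int_0^t\big(J(s,\tau)-J(s,0)\big)ds=\int_0^\tau\big(N(t,\sigma)-N(0,\sigma)\big)d\sigma .
\end{equation}
Letting $t\to1$, we get $\int_0^1J(s,\tau)ds\le m^2+\tau$. Since $\ip X{B_1^\tau}=h(Z_1)-\int_0^1\ip X{v_{s,\tau}}ds$, the Cauchy--Schwarz inequality gives (\ref{eq:l2}).

The vector $B_1^\tau$ is standard normal and independent of $u_{0,\tau}$, and $|u_{0,\tau}|\le1$. By (\ref{eq:bias}),
\[
\E\ip X{B_1^\tau}+\lambda wN(0,\tau)\le\E h(B_1^\tau+\lambda wu_{0,\tau})\le w+\lambda w\,b_T(\lambda)\sqrt{N(0,\tau)} .
\]
Together with (\ref{eq:l2}) and $b\sqrt N\le(b^2+N)/2$, this gives (\ref{eq:l3}).

Next integrate (\ref{eq:rect}) over $t\in[0,1]$. Use $J(s,0)\ge0$, $N(0,\sigma)\le N(0,\tau)$ and $\partial_\tau N=\E\|V\|^2$. The result is
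\[
\int_0^1(1-t)J(t,\tau)dt\ge\tau\big(p-N(0,\tau)\big)+\int_0^1\!\!\int_0^\tau(\tau-\sigma)\E\|V_{t,\sigma}\|^2d\sigma\,dt,
\]
which implies (\ref{eq:l4}). Finally, $\partial_tJ=\E\|\Gamma\|^2$ and Fubini's theorem give
\[
\frac12\int_0^1t(1-t)\E\|\Gamma_{t,\tau}\|^2dt=\frac12\int_0^1J(t,\tau)dt-\int_0^1(1-t)J(t,\tau)dt .
\]
Combining the last two displays with $\int_0^1J\le m^2+\tau$ proves (\ref{eq:l5}).
\end{proof}

\subsubsection{Upper-bounding $\Lambda_T(m)$}

\begin{proof}[Proof of Theorem \ref{thm:conc}(a)]
Let $\tau_0=m^2/\varepsilon$, so that $\tau_0\le(\varepsilon\lambda w)^2$. For $\tau\le2\tau_0$ we have $\sqrt{m^2+\tau}\le2\varepsilon\lambda w$. Thus (\ref{eq:l2}) and (\ref{eq:l3}) give
\begin{equation}\label{eq:small}
\E\ip X{B_1^\tau}\ge(1-2\varepsilon)w,\qquad N(0,\tau)\le5\varepsilon\qquad(\tau\le2\tau_0).
\end{equation}
The left side of (\ref{eq:l5}) is nonnegative. Taking $\tau=\tau_0$ yields $p\le\frac12+6\varepsilon$, and (\ref{eq:l1}) completes the proof.
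\end{proof}

\subsubsection{Extracting the ellipsoid}

\begin{proof}[Proof of Theorem \ref{thm:conc}(b)]
Let $a=\varepsilon^{1/4}$. Since $\ell(T)\le2$, we may assume $a\le1/4$. The hypothesis and (\ref{eq:l1}) give $p\ge\frac12-8\varepsilon$. By (\ref{eq:small}), the right side of (\ref{eq:l5}) is then at most $27\varepsilon\tau_0$ for every $\tau\le2\tau_0$.

Choose $(s,\sigma)$ uniformly in $[a,2a]\times[0,\tau_0]$, independently of everything else. Write $\Av$ for expectation including this choice. We show that conditioning on $\cF_{s,\sigma}$ produces, on average, a selector of defect $O(a)$.

\emph{Step 1: the three Hessian blocks.} Apply (\ref{eq:l5}) with $\tau=2\tau_0$ for $V$, and with $\tau=\sigma$ for $\Gamma$. This gives
\begin{equation}\label{eq:blocks}
\Av\|V_{s,\sigma}\|^2\lesssim\frac\varepsilon{a\tau_0},\qquad
\Av\|\Gamma_{s,\sigma}\|^2\lesssim\frac{\varepsilon\tau_0}{a^2},\qquad
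\int_s^1(1-t)^2\E\|\Gamma_{t,\sigma}\|^2dt\lesssim\frac{\varepsilon\tau_0}a .
\end{equation}
The last bound holds for every fixed $s\ge a$ and $\sigma\le\tau_0$. Since $J$ increases in $t$, (\ref{eq:l4}) and (\ref{eq:der}) give
\[
\tau_0\Big(\frac12-13\varepsilon\Big)\le\int_0^1(1-t)J(t,\tau_0)dt\le\frac12J(s,\tau_0)+\frac12\int_s^1(1-t)^2\E\|\Gamma_{t,\tau_0}\|^2dt .
\]
So $J(s,\tau_0)\ge\tau_0(1-O(\varepsilon/a))$, whereas $J(s,0)\le\varepsilon\tau_0$. From $\partial_\tau J=\E\|H\|^2$ we obtain
\begin{equation}\label{eq:H}
\Av\|H_{s,\sigma}\|^2\ge1-O(\varepsilon/a).
\end{equation}

\emph{Step 2: passing to an exactly Gaussian vector.} Let $g'=(B_1^\sigma-B_s^\sigma)/\sqrt{1-s}$. Given $\cF_{s,\sigma}$, the pair $(X,g')$ is a selector. Call its regression matrix $M$. We have
\[
Z_1-\E[Z_1|\cF_{s,\sigma}]=\sqrt{1-s}\,g'+D,\qquad
D=\int_s^1(v_{t,\sigma}-v_{s,\sigma})dt=\int_s^1(1-t)\Gamma_{t,\sigma}\,dB^\sigma_t .
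\]
In this step all covariances are conditional on $\cF_{s,\sigma}$. Taking the covariance with $X$ gives
\begin{equation}\label{eq:HM}
(1-s)H_{s,\sigma}=\sqrt{1-s}\,M+\Cov(X,D).
\end{equation}
Let $K=\Cov(D)$. Then
\[
K\preceq2\Cov(Z_1)+2(1-s)I=4(1-s)I+2(1-s)^2\Gamma_{s,\sigma}.
\]
Multiplying by $K$ and taking traces gives $\|K\|^2\le4\tr K+2\|K\|\|\Gamma_{s,\sigma}\|$. Hence $\|K\|^2\le8\tr K+4\|\Gamma_{s,\sigma}\|^2$. It\^o's isometry and (\ref{eq:blocks}) now give $\Av\|K\|^2\lesssim\varepsilon\tau_0/a^2$.

Let $(X',D')$ be a conditionally independent copy of $(X,D)$, and write $u=u_{s,\sigma}$. By Cauchy--Schwarz,
\[
\|\Cov(X,D)\|^2=\E\big[\ip{X-u}{X'-u}\ip D{D'}\,\big|\,\cF_{s,\sigma}\big]\le\|V_{s,\sigma}\|\,\|K\| .
\]
Therefore $\Av\|\Cov(X,D)\|^2\lesssim\varepsilon a^{-3/2}\le a^2$; the scale $\tau_0$ has cancelled. By (\ref{eq:H}), (\ref{eq:HM}) and the triangle inequality, $\Av\|M\|^2\ge1-O(a)$.

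\emph{Step 3: the width.} Fix $(s,\sigma)$, and put $y_1=\E\ip X{g'}$ and $y_2=\E\ip X{B_s^\sigma}/\sqrt s$. Every unit linear combination of $g'$ and $B_s^\sigma/\sqrt s$ is standard normal, so $y_1^2+y_2^2\le w^2$. By (\ref{eq:small}), $\sqrt{1-s}\,y_1+\sqrt s\,y_2\ge(1-2\varepsilon)w$. Thus $(y_1,y_2)$ lies within $2\sqrt\varepsilon\,w$ of $w(\sqrt{1-s},\sqrt s)$. It follows that $\Av\tr M\ge(1-4a)w$.

Almost surely $\ell(T)\le2-\|M\|^2-\tr M/w$. Averaging gives $\ell(T)\lesssim a$.
\end{proof}

\subsection{Double-checking strong random duality}

\subsubsection{Lower-bounding the gap}

\begin{theorem}\label{thm:gap}
There is an absolute constant $c_0\in(0,1/4]$ such that, for all $T$, $U$ and $\lambda\in(0,1]$,
\[
\max\big(b_T(\lambda),b_U(\lambda)\big)\le c_0\,\ell(T)^2
\quad\Longrightarrow\quad
\Delta(T,U)\ge c_0\,\lambda\,\ell(T)^{10}\min\big(w(T),w(U)\big).
\]
\end{theorem}

\begin{proof}
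Set $c_0=(2C_0)^{-10}$, $\varepsilon=(\ell(T)/(2C_0))^4\in(0,1]$ and $m=\varepsilon^{3/2}\lambda\min(w(T),w(U))$. Both sets satisfy the assumptions of Theorem \ref{thm:conc}, and the claim is that $\Delta\ge\varepsilon m$. If this fails, (\ref{eq:lift}) and part (a) for $U$ give
\[
\Lambda_T(m)\ge w(T)-\varepsilon m+\frac m2-m\Big(\frac14+3\varepsilon\Big)=w(T)+m\Big(\frac14-4\varepsilon\Big).
\]
Part (b) then gives $\ell(T)\le\ell(T)/2$, which contradicts Lemma \ref{lem:reg}.
\end{proof}

\subsubsection{Upper-bounding the gap}

The converse needs no assumption on the bias.

\begin{theorem}\label{thm:conv}
For every $T$, we have $w(T)-q(T)\lesssim\ell(T)^{1/10}w(T)$.
\end{theorem}

\begin{proof}
Take a selector with matrix $M$ and defect at most $\ell$. Since $q(T)\ge0$, we may assume that $\ell$ is below a small absolute constant. Let $k=\lfloor\ell^{-1/5}\rfloor$. Lemma \ref{lem:reg} gives $k\lesssim\ell^{3/10}w$ and $k\le w^2\le d$.

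Let $g_1,\dots,g_k$ be independent standard normal vectors and $g=k^{-1/2}\sum_jg_j$. Draw $X$ from the selector's conditional law given $g$. Fix a unit vector $e_1$, and let $P_j$ be the projection onto the orthogonal complement of $e_1,\dots,e_j$. For $j<k$ put $e_{j+1}=P_jMg_j/|P_jMg_j|$. If the denominator vanishes, choose any unit vector in the range of $P_j$, measurably.

The vectors $e_1,\dots,e_j$ depend only on $g_1,\dots,g_{j-1}$. Hence $\E|(I-P_j)Mg_j|^2\le\sqrt k\,\|MM^T\|\le5\sqrt{k\ell}$. Also
\[
|Mg_j-e_{j+1}|\le2|(I-P_j)Mg_j|+\big||Mg_j|-1\big|,
\]
so the left side has $L^2$ norm $O((k\ell)^{1/4})$. Put $\bar e=k^{-1/2}\sum_je_j$. Summing over $j<k$, and bounding the two unmatched terms $Mg_k$ and $e_1$ separately, we get
\begin{equation}\label{eq:ebar}
\big(\E|X-\bar e|^2\big)^{1/2}\lesssim\ell^{1/2}+k^{3/4}\ell^{1/4}+k^{-1/2}\lesssim\ell^{1/10}.
\end{equation}

Call a matrix GOE if it has the law of $(G+G^T)/\sqrt2$. Take an independent GOE matrix $R'$, and define
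\[
R=\sum_{j=1}^k\Big(e_j(P_jg_j)^T+(P_jg_j)e_j^T+\sqrt2\,\ip{e_j}{g_j}e_je_j^T\Big)+P_kR'P_k .
\]
Given $g_1,\dots,g_{j-1}$, the terms of index at least $j$ together with $P_kR'P_k$ form a GOE matrix on the range of $P_{j-1}$, where $P_0=I$. This follows by backward induction on $j$, from rotation invariance. So $R$ is GOE and $q(T)\ge\frac12\E X^TRX$.

Write $a_j=\ip X{e_j}$, and $\zeta_{ij}=\ip{e_i}{g_j}$ for $i\le j$. Each $\zeta_{ij}$ is standard normal. The term containing $R'$ has mean zero, so
\[
\frac12\E X^TRX=\E\sum_ja_j\ip{g_j}X-\E\Big(\sum_{i<j}a_ia_j\zeta_{ij}+(1-2^{-1/2})\sum_ja_j^2\zeta_{jj}\Big).
\]
As $\sum_ja_j^2\le1$, the last expectation is at most $(\sum_{i\le j}\E\zeta_{ij}^2)^{1/2}\le k$.

Finally, $\sum_j(a_j-k^{-1/2})^2\le|X-\bar e|^2$. By (\ref{eq:sand}) and the variance bound, $\max_{x\in T}(\sum_j\ip{g_j}x^2)^{1/2}$ has $L^2$ norm at most $w+\sqrt k+1\lesssim w$. With (\ref{eq:ebar}) and Cauchy--Schwarz,
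\[
\E\sum_ja_j\ip{g_j}X\ge\E\ip gX-O(\ell^{1/10}w)\ge w-O(\ell^{1/10}w).
\]
Let $\ell$ decrease to $\ell(T)$ to finish.
\end{proof}

\subsection{Matching the two bounds}

\begin{theorem}\label{thm:main}
Let $T=T_k$ be a centered sequence with $w=w(T_k)\to\infty$. Let $n=n_k\ge\alpha w^2$ for a fixed $\alpha>0$. The following are equivalent as $k\to\infty$.
\begin{enumerate}
\item[(i)] $\displaystyle\E\max_{x\in T}x^T\Big(\frac1nA^TA-I\Big)x=(1+o(1))\Big(\frac{2w}{\sqrt n}+\frac{w^2}n\Big)$.
\item[(ii)] $\E\max_{x\in T}|Ax|=\sqrt n+w-o(w)$.
\item[(iii)] $q(T)=w-o(w)$.
\item[(iv)] $\ell(T)\to0$.
\end{enumerate}
Moreover, if $U=U_k$ is a centered sequence whose width is within constant factors of $w$, then $\Delta(T,U)=o(w)$ if and only if $\ell(T)\to0$ and $\ell(U)\to0$.
\end{theorem}

\begin{proof}
Put $y=\E\max_{x\in T}|Ax|-\sqrt n\in[-1,w]$. The left side of (i) equals $(2y\sqrt n+y^2+O(1))/n$, so (i) and (ii) are equivalent. Theorem \ref{thm:conv} shows that (iv) implies (iii). By (\ref{eq:sand}) and (\ref{eq:goe}), (iii) implies (ii).

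Suppose that (iv) fails, so that $\ell(T)\ge\ell_0>0$ along a subsequence. By Lemma \ref{lem:caps}, there is a fixed $\lambda$ for which $b_T(\lambda)$ and $b_{\Sp^{n-1}}(\lambda)$ are eventually at most $c_0\ell_0^2$. Theorem \ref{thm:gap} then bounds $\Delta(T,\Sp^{n-1})/w$ away from zero along the subsequence, and (ii) fails.

For the last assertion, one direction is the same argument applied to $(T,U)$ and to $(U,T)$. The other follows from Theorem \ref{thm:conv} and (\ref{eq:sand}).
\end{proof}

\begin{remark}
Suppose that $b_T(\lambda)\le\kappa\lambda$ for all $\lambda$, where $\kappa\ge1$. Taking $\lambda=c_0\ell(T)^2/\kappa$ in Theorem \ref{thm:gap}, and using Theorem \ref{thm:conv}, gives for all $n\ge1$
\[
\kappa^{-1}\ell(T)^{12}\min(w,\sqrt n)\ \lesssim\ \sqrt n+w-\E\max_{x\in T}|Ax|\ \lesssim\ \ell(T)^{1/10}w+1 .
\]
\end{remark}

\begin{remark}
Both assumptions of Theorem \ref{thm:main} are needed. If $n=o(w^2)$, then (ii) holds for every set, because $\E\max_{x\in T}|Ax|\ge w$.

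Centering cannot be dropped, even when $T=-T$. Let $T$ consist of the unit vectors whose coordinates are all nonnegative or all nonpositive. Then $w=\sqrt{d/2}+O(1)$. By \cite{MR16}, the maximum of $x^TRx/\sqrt d$ over nonnegative unit vectors tends to $\sqrt2$ for GOE matrices $R$. So (iii) holds, and with it (i) and (ii). Now take two independent copies $(X,g)$, $(X',g')$ of a selector with defect $\ell$. They satisfy $\sum_i|X_i||X_i'|=|\ip X{X'}|$. Replacing $X,X'$ by $Mg,Mg'$ changes the mean of each side by at most $2\sqrt\ell$. With Lemma \ref{lem:reg}, this gives $\frac2\pi(1-\ell)\le\|MM^T\|+4\sqrt\ell\le9\sqrt\ell$. Hence $\ell(T)\ge1/250$, and (iv) fails.
\end{remark}

\subsection{Practical utilization}
\label{sec:use}

Call $T$ \emph{sign-symmetric} if it is invariant under all changes of signs of coordinates. The next lemma shows that such sets are centered unless $o(w^2)$ coordinates can carry a fixed part of the norm.

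\begin{lemma}\label{lem:sign}
If $T$ is sign-symmetric, then $b_T(\lambda)\le\sqrt\lambda+\max\{|x_I|:x\in T,\ \#I\le\lambda w^2\}$, where $x_I$ is the restriction of $x$ to the coordinates in $I$.
\end{lemma}

\begin{proof}
Let $|v|=\lambda w$ and $I=\{i:|v_i|>\sqrt\lambda\}$, so that $\#I\le\lambda w^2$. Replacing $v$ by $v'=v_{I^c}$ changes $h(g+v)$ by at most $|v|\max_{x\in T}|x_I|$. By symmetry, we may multiply the $v_i'$ by independent random signs without changing $\E h(g+v')$. By Jensen's inequality, replacing these signs by independent $\mathcal N(0,\pi/2)$ variables can only increase the expectation. With $s_i=(1+\frac\pi2v_i'^2)^{1/2}$, we get
\[
\E h(g+v')\le\E h\big((s_ig_i)_i\big)\le w+\Big(\sum_i(s_i-1)^2\Big)^{1/2}\le w+\sqrt\lambda\,|v| .\qedhere
\]
\end{proof}

\begin{corollary}
For every $\kappa\ge1$ there is $c(\kappa)>0$ with the following property. If $T\subset\Sp^{d-1}$ is sign-symmetric and all coordinates of its points are at most $\kappa/\sqrt d$ in absolute value, then for all $n\ge1$
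\[
\E\max_{x\in T}|Ax|\le\sqrt n+w(T)-c(\kappa)\sqrt{\min(n,d)} .
\]
\end{corollary}

\begin{proof}
For $x\in T$ we have $\sqrt d\ge w\ge\sqrt{2/\pi}\sum_i|x_i|\ge\sqrt{2d/\pi}/\kappa$. Lemma \ref{lem:sign} gives $b_T(\lambda)\le(1+\kappa)\sqrt\lambda$. If a selector has defect $\ell\le1/2$, then
\[
\ell\ge\sum_i\E\big(|(Mg)_i|-\kappa/\sqrt d\big)_+^2\ge\E\big(|\zeta|/\sqrt2-\kappa\big)_+^2,\qquad\zeta\sim\mathcal N(0,1).
\]
The second inequality holds because each summand is a convex increasing function of the variance of $(Mg)_i$, and these variances sum to at least $1/2$. So $\ell(T)$ is bounded below in terms of $\kappa$. Apply Theorem \ref{thm:gap} with $U=\Sp^{n-1}$ and $\lambda$ small in terms of $\kappa$.
\end{proof}

The corollary covers, for example, arbitrary families of supports of size proportional to $d$, with free signs and comparable weights. No permutation symmetry is required.

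For tensors, even the ellipsoids are lost.

\begin{corollary}
Let $r\ge3$, and let $T_1,\dots,T_r$ satisfy $b_{T_i}(\lambda)\le1/9$ for a common $\lambda\in(0,1]$. If $\mathcal A$ is a tensor with independent standard normal entries, then
\[
\E\max_{x_i\in T_i}\ip{\mathcal A}{x_1\otimes\dots\otimes x_r}\le\sum_iw(T_i)-\frac\lambda{6000}\min_iw(T_i).
\]
\end{corollary}

\begin{proof}
For $R_i\in[-1,1]$, induction gives $\prod_iR_i+r-1\ge\sum_iR_i$. As in (\ref{eq:lift}), the left side is therefore at most $\sum_i\Lambda_{T_i}(m)-(r-1)m/2$. Apply Theorem \ref{thm:conc}(a) with $\varepsilon=1/81$ and $m=\lambda\min_iw(T_i)/729$. The gap is at least $m(\frac{r-1}2-\frac r4-\frac r{27})\ge m/8$.
\end{proof}

\section{Conclusion}

We determined when the random dual gives the exact sample covariance error on a centered slice of directions, for diverging width and at least order $w^2$ samples. This happens precisely when the slice is essentially an ellipsoid in the sense of Remark \ref{rem:ell}. Otherwise there is a gap of the same order as the width, which we bounded below by a power of the defect. Within this class, an exact formula for any other kind of set must go beyond the plain random dual.

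The exponents $10$ and $1/10$ were not optimized. We did not classify extremal sets that are not centered, nor sets on which only the bilinear-quadratic lower bound is attained.

\end{document}
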